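\documentclass[letterpaper,10pt]{amsart}
\usepackage{amssymb,mathrsfs,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathscr{A}}
\newcommand{\B}{\mathscr{B}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\cont}[1]{\stackrel{#1}{\frown}}

\begin{document}

\title[A short proof of the freeness criterion]{A short proof of the freeness criterion on free chaos spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bourguin and Nourdin showed that two multiple Wigner integrals, or two multiple free Poisson integrals, with real symmetric kernels are free exactly when the first contraction of the kernels vanishes (the first star contraction in the Poisson case). We give a short proof, which needs no expansion of powers and no iterated contractions. Following an idea of Kallenberg, we read the condition as the orthogonality of two subspaces of $L^2(\R_+)$. The proof covers all square-integrable symmetric kernels, including those whose free Poisson integrals are unbounded, for which freeness refers to spectral projections.
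\end{abstract}

\maketitle

\section{Introduction}

Two jointly Gaussian random variables are independent as soon as they are uncorrelated. For multiple Wiener--It\^o integrals $I_n^W(f)$ of higher order this fails, but independence can still be read off from the kernels.

\begin{theorem}[\"Ust\"unel and Zakai \cite{UZ}, 1989]\label{thm:UZ}
For symmetric kernels $f\in L^2(\R_+^n)$ and $g\in L^2(\R_+^m)$, the independence of $I_n^W(f)$ and $I_m^W(g)$ is equivalent to the vanishing, almost everywhere, of
\[
(f\cont{1}g)(x,y)=\int_0^\infty f(x,t)g(t,y)\,dt,\qquad x\in\R_+^{n-1},\ y\in\R_+^{m-1}.
\]
\end{theorem}

In free probability, the corresponding objects are the multiple integrals $I_n^S(f)$ with respect to a free Brownian motion \cite{BS} and the multiple integrals $I_n^{\hat N}(f)$ with respect to a compensated free Poisson process \cite{BP}. The following free version of Theorem \ref{thm:UZ} is the main result of \cite{BN}, where it is Theorem 3.3. As in that paper, a \emph{symmetric} function is real-valued and invariant under all permutations of its variables. We write $(f\star_1^0g)(x,t,y)=f(x,t)g(t,y)$.

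\begin{theorem}[Bourguin and Nourdin \cite{BN}, 2020]\label{thm:BN}
Fix $n,m\geq1$ and symmetric kernels $f\in L^2(\R_+^n)$, $g\in L^2(\R_+^m)$.
\begin{enumerate}[(i)]
\item Freeness of $I_n^S(f)$ and $I_m^S(g)$ is equivalent to $f\cont{1}g=0$ a.e.
\item Freeness of $I_n^{\hat N}(f)$ and $I_m^{\hat N}(g)$ is equivalent to $f\star_1^0g=0$ a.e.
\end{enumerate}
\end{theorem}

The classical criterion has been revisited several times.

In \cite{K}, Kallenberg gives a short proof of the sufficiency in Theorem \ref{thm:UZ}, by placing the two kernels in tensor powers of orthogonal subspaces. His argument is detailed in \cite[Section 3.6]{MNPP}.

In \cite{RS}, independence of Wiener--It\^o integrals is shown to be equivalent to their squares being uncorrelated, and independence of multiple stable integrals is related to disjointness of supports. Integrals with respect to martingales with Poisson jumps are treated in \cite{P}.

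In \cite{NR} and \cite{BTZ}, one finds an asymptotic and a quantitative form of Theorem \ref{thm:UZ}, respectively.

For Theorem \ref{thm:BN}, the only earlier proof we know is the original one. Its main part is the sufficiency. Every power of the two integrals is expanded as a sum of iterated contractions, by formulas from \cite{NP,B} which in the Poisson case are indexed by permutations of multisets. Two lemmas pass from the first contraction to the higher ones, and the vanishing is then carried over to the contractions between the iterated kernels.

The purpose of this note is to give a proof without these steps. We attach to $f$ a subspace $K_f\subset L^2(\R_+)$ such that $f\in K_f^{\otimes n}$. The contraction condition says that $K_f\perp K_g$. The integrals of kernels built on $K_f$ span an algebra, so that powers never have to be computed. The necessity is Pythagoras' theorem applied to the product of the two integrals. Beyond their construction, all we use about multiple integrals is the isometry and the formula for the product of two of them. No result of \cite{BN} is used.

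The subspace is Kallenberg's idea. That orthogonal subspaces generate free algebras is the principle behind Voiculescu's free Gaussian functor \cite[Section 2.6]{VDN}, whose Poisson counterpart is studied in \cite{Y}; we prove what we need of it. The last step, in which an alternating product collapses to the integral of a tensor product, is also the last step in \cite{BN}. Our contribution is to combine these ideas into one short argument for both processes, and to treat unbounded integrals. The latter point arises because the free Poisson product formula, on which \cite{BN} relies, is not available for all square-integrable kernels. Asymptotic freeness and kernels that are only mirror-symmetric, both also studied in \cite{BN}, are not considered here.

Section 2 states the background we use. Section 3 proves Theorem \ref{thm:BN}, and then recovers the covariance and gradient criteria of \cite{BN}. Section 4 holds two approximation lemmas, which are needed only for free Poisson kernels that are unbounded or have unbounded support.

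\section{Preliminaries}

\subsection{Elements of free probability}

Throughout, $\A$ is a von Neumann algebra with a faithful normal tracial state $\varphi$. Unital subalgebras $\B_1,\dots,\B_d$ are \emph{free} if $\varphi(X_1\cdots X_k)=0$ whenever $X_j\in\B_{i_j}$, $\varphi(X_j)=0$ and $i_j\neq i_{j+1}$ for all $j$.

The space $L^p(\A,\varphi)$ consists of the operators $X$ affiliated with $\A$ for which $\norm{X}_p=\varphi(|X|^p)^{1/p}$ is finite, and these norms satisfy H\"older's inequality \cite{N}. For a self-adjoint $X\in L^2(\A,\varphi)$, let $W^*(X)$ be the von Neumann algebra generated by its spectral projections. Self-adjoint variables $X_1,\dots,X_d$ are \emph{free} if the algebras $W^*(X_i)$ are. We recall two standard facts.
\begin{enumerate}
\item[(F1)] Free unital $*$-subalgebras generate free von Neumann algebras \cite[Section 2.5]{VDN}.
\item[(F2)] If a self-adjoint $X$ lies in the $L^2$-closure of a von Neumann subalgebra $\mathscr{M}\subset\A$, then $W^*(X)\subset\mathscr{M}$ \cite[Appendix B]{SS}.
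\end{enumerate}
By (F1), bounded variables are free exactly when the algebras of polynomials in each of them are free, which is the definition used in \cite{BN}. For unbounded variables with all moments, see Remark \ref{rem:poly}.

\subsection{Multiple integrals and the product formula}

All kernels are real-valued. We set $H=L^2(\R_+;\R)$ and identify the Hilbert tensor power $H^{\otimes p}$ with $L^2(\R_+^p;\R)$, where $H^{\otimes0}=\R$. The kernel $a^*$ is obtained from $a$ by reversing the order of the variables.

Let $\M$ be a free Brownian motion $S$ (the \emph{Wigner case}) or a compensated free Poisson process $\hat N$ (the \emph{Poisson case}). Its multiple integrals, constructed in \cite{BS,BP}, are linear maps $I_p=I_p^{\M}\colon H^{\otimes p}\to L^2(\A,\varphi)$ with $I_0(c)=c1$, $I_p(a)^*=I_p(a^*)$ and
\begin{equation}\label{eq:iso}
\varphi\big(I_p(a)I_q(b)^*\big)=
\begin{cases}\langle a,b\rangle&\text{if }p=q,\\0&\text{if }p\neq q.\end{cases}
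\end{equation}
In particular, $\varphi(I_p(a))=0$ for $p\geq1$.

\begin{definition}
For $a\in H^{\otimes p}$, $b\in H^{\otimes q}$ and $1\leq r\leq p\wedge q$, set
\begin{align*}
(a\cont{r}b)(x,y)&=\int_{\R_+^{r}}a(x,s_r,\dots,s_1)\,b(s_1,\dots,s_r,y)\,ds_1\cdots ds_r,\\
(a\star_r^{r-1}b)(x,s_r,y)&=\int_{\R_+^{r-1}}a(x,s_r,\dots,s_1)\,b(s_1,\dots,s_r,y)\,ds_1\cdots ds_{r-1},
\end{align*}
where $x\in\R_+^{p-r}$ and $y\in\R_+^{q-r}$. By the \emph{contractions} of $a$ with $b$ we mean the functions of the first kind in the Wigner case, and those of both kinds in the Poisson case.
\end{definition}

\begin{definition}
In the Wigner case, every square-integrable kernel is called \emph{regular}. In the Poisson case, a kernel is \emph{regular} if it is bounded and has bounded support.
\end{definition}

Regular kernels are dense, and they are stable under reversal, tensor products and contractions. Their integrals belong to $\A$ and satisfy the product formula
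\begin{multline}\label{eq:prod}
I_p(a)I_q(b)=I_{p+q}(a\otimes b)+\sum_{r=1}^{p\wedge q}I_{p+q-2r}\big(a\cont{r}b\big)\\
+\one_{\{\M=\hat N\}}\sum_{r=1}^{p\wedge q}I_{p+q-2r+1}\big(a\star_r^{r-1}b\big);
\end{multline}
see \cite[Section 5.3]{BS} and \cite[Sections 3.3--3.5]{BP}. Some restriction is necessary in the Poisson case, as observed in \cite[Section 3.1]{BP}: the function $a(t)=t^{-1/4}\one_{(0,1]}(t)$ is in $H$, whereas $a\star_1^0a=a^2$ is not.

\section{Characterizations of freeness}

In this section, $n,m\geq1$, the kernels $f\in H^{\otimes n}$ and $g\in H^{\otimes m}$ are symmetric, and $F=I_n(f)$, $G=I_m(g)$.

\subsection{Characterization in terms of contractions}

For $u\in H^{\otimes(n-1)}$, put
\[
(T_fu)(t)=\int_{\R_+^{n-1}}f(t,x)u(x)\,dx,\qquad
\rho_f(t)=\int_{\R_+^{n-1}}f(t,x)^2\,dx,
\]
so that $T_fu=uf$ and $\rho_f=f^2$ when $n=1$. Define a closed subspace of $H$ by
\[
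K_f=\begin{cases}
\text{the closure of the range of }T_f&\text{in the Wigner case},\\
L^2(A_f),\text{ where }A_f=\{\rho_f>0\},&\text{in the Poisson case}.
\end{cases}
\]
The equivalence of (a) and (c) below is Theorem \ref{thm:BN}.

\begin{theorem}\label{thm:main}
For symmetric $f\in H^{\otimes n}$ and $g\in H^{\otimes m}$, the following are equivalent.
\begin{enumerate}[(a)]
\item $F$ and $G$ are free.
\item $FG\in L^2(\A,\varphi)$ and $\norm{FG}_2=\norm{f}\,\norm{g}$.
\item $f\cont{1}g=0$ a.e.\ in the Wigner case, and $f\star_1^0g=0$ a.e.\ in the Poisson case.
\item $K_f\perp K_g$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b). For regular $f$ and $g$, traciality and freeness give
\[
\norm{FG}_2^2=\varphi(F^2G^2)=\varphi(F^2)\varphi(G^2)=\norm{f}^2\norm{g}^2.
\]
For the remaining Poisson kernels, use Lemma \ref{lem:closure}(ii).

\smallskip
(b)$\Rightarrow$(c). For regular $f$ and $g$, formula \eqref{eq:prod} writes $FG$ as a sum of integrals of distinct orders, which are orthogonal. The first one, $I_{n+m}(f\otimes g)$, already has norm $\norm{f}\,\norm{g}$. So all the others vanish, and by \eqref{eq:iso} so do their kernels. For the remaining Poisson kernels, use Lemma \ref{lem:star}.

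\smallskip
(c)$\Rightarrow$(d). By the theorems of Fubini and Tonelli,
\[
\langle T_fu,T_gv\rangle=\langle f\cont{1}g,\,u\otimes v\rangle,
\qquad
\int_{\R_+}\rho_f\,\rho_g=\int_{\R_+^{n+m-1}}(f\star_1^0g)^2.
\]
In the Wigner case, the first identity shows that $T_f$ and $T_g$ have orthogonal ranges. In the Poisson case, the second shows that $A_f\cap A_g$ is a null set.

\smallskip
(d)$\Rightarrow$(a). We first check that
\begin{equation}\label{eq:support}
f\in K_f^{\otimes n}.
\end{equation}
In both cases $K_f$ contains the range of $T_f$, so $\langle f,e\otimes u\rangle=\langle T_fu,e\rangle=0$ for $e\perp K_f$. Join orthonormal bases of $K_f$ and $K_f^\perp$ into a basis $(e_i)$ of $H$. By the symmetry of $f$, the coefficient $\langle f,e_{i_1}\otimes\cdots\otimes e_{i_n}\rangle$ is zero as soon as one of the factors lies in $K_f^\perp$. This proves \eqref{eq:support}.

Call $a$ an \emph{$f$-kernel} if it is regular and belongs to $K_f^{\otimes p}$ for some $p\geq1$. We make two observations, which also hold with $f$ and $g$ exchanged.
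\begin{enumerate}[(1)]
\item A contraction of two $f$-kernels is an $f$-kernel or a scalar.
\item If $a\in H^{\otimes(p-1)}\otimes K_f$ is regular and $b$ is a $g$-kernel, then all contractions of $a$ with $b$ vanish.
\end{enumerate}
In the Wigner case, $\norm{a\cont{r}b}\leq\norm{a}\,\norm{b}$ by the Cauchy--Schwarz inequality, so it is enough to consider $a=u_1\otimes\cdots\otimes u_p$ and $b=v_1\otimes\cdots\otimes v_q$. Both claims then follow from
\[
a\cont{r}b=\langle u_p,v_1\rangle\cdots\langle u_{p-r+1},v_r\rangle\;
u_1\otimes\cdots\otimes u_{p-r}\otimes v_{r+1}\otimes\cdots\otimes v_q.
\]
In the Poisson case, $K_f^{\otimes p}$ consists of the kernels that vanish whenever a variable leaves $A_f$. Contractions inherit this property, which gives (1). In (2), the integrand defining a contraction is zero unless $s_1$ belongs to the null set $A_f\cap A_g$.

Let $\B_f$ be the complex linear span of $1$ and the integrals of $f$-kernels, and define $\B_g$ likewise. By (1) and \eqref{eq:prod}, $\B_f$ is a $*$-algebra. Its centered elements are the linear combinations of integrals of $f$-kernels. Now let $a_1,\dots,a_k$ be alternately $f$-kernels and $g$-kernels, starting with either type, of orders $p_1,\dots,p_k$. By (2), all contractions of $a_1\otimes\cdots\otimes a_j$ with $a_{j+1}$ vanish. Hence \eqref{eq:prod} gives, by induction,
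\begin{equation}\label{eq:concat}
I_{p_1}(a_1)\cdots I_{p_k}(a_k)=I_{p_1+\cdots+p_k}(a_1\otimes\cdots\otimes a_k).
\end{equation}
The right-hand side is centered, so $\B_f$ and $\B_g$ are free.

If $f$ and $g$ are regular, then $F\in\B_f$ and $G\in\B_g$ by \eqref{eq:support}, and (a) follows. Otherwise we are in the Poisson case, and the $f$-kernels $f\one_{\{|f|\leq k\}}\one_{[0,k]^n}$ converge to $f$ as $k\to\infty$. So $F$ lies in the $L^2$-closure of $\B_f$, likewise $G$ lies in that of $\B_g$, and Lemma \ref{lem:closure}(i) gives (a).
\end{proof}

Since \eqref{eq:concat} only involves neighboring factors, the proof applies to more than two integrals.

\begin{corollary}
Let $f_i\in H^{\otimes n_i}$, with $n_i\geq1$ and $1\leq i\leq d$, be symmetric. If the integrals $I_{n_i}(f_i)$ are pairwise free, then they form a free family.
\end{corollary}

\begin{proof}
By Theorem \ref{thm:main}, the spaces $K_{f_i}$ are pairwise orthogonal. Thus \eqref{eq:concat} holds whenever each $a_j$ is an $f_{i_j}$-kernel and $i_j\neq i_{j+1}$. The algebras $\B_{f_i}$ are therefore free, and Lemma \ref{lem:closure}(i) applies.
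\end{proof}

\subsection{Characterization in terms of covariances}

Condition (b) contains the covariance criterion \cite[Corollary 3.8]{BN}.

\begin{corollary}\label{cor:cov}
Let $f$ and $g$ be symmetric, and suppose that $F,G\in L^4(\A,\varphi)$, as is the case for regular kernels. Then freeness of $F$ and $G$ is equivalent to $\varphi(F^2G^2)=\varphi(F^2)\varphi(G^2)$.
\end{corollary}

\begin{proof}
The two sides equal $\norm{FG}_2^2$ and $\norm{f}^2\norm{g}^2$, so the identity is condition (b).
\end{proof}

\begin{remark}\label{rem:poly}
Freeness in the polynomial sense of \cite{BN} is meaningful whenever $F$ and $G$ have moments of all orders, even if they are unbounded. Theorem \ref{thm:main} then holds for that definition too. Indeed, polynomial freeness implies (a) by Corollary \ref{cor:cov}. Conversely, under (a) the bounded variables $F\one_{[-k,k]}(F)$ and $G\one_{[-k,k]}(G)$ are free. They converge to $F$ and $G$ in every $L^p$ with $p<\infty$, so the polynomial relations pass to the limit by H\"older's inequality.
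\end{remark}

\subsection{Characterization in terms of free Malliavin gradients}

Condition (d) also yields \cite[Theorem 3.11]{BN}. Let $\M=S$, and write $\sharp$ for the product of the tracial von Neumann algebra $\A\,\bar\otimes\,\A^{\mathrm{op}}$. Let $J_n$ be the bounded linear map from $H^{\otimes(n-1)}$ to $L^2(\A\,\bar\otimes\,\A^{\mathrm{op}})$ given by
\[
J_n(u_1\otimes\cdots\otimes u_{n-1})=\sum_{k=0}^{n-1}I_k(u_1\otimes\cdots\otimes u_k)\otimes I_{n-1-k}(u_{k+1}\otimes\cdots\otimes u_{n-1}).
\]
For symmetric $f$, the free gradient of \cite{BS} is $\nabla_tF=J_n(f(t,\cdot))$. The pairing $\langle\nabla F,\nabla G\rangle$ of \cite{BN} is then $\Gamma(f,g)$, where
\[
\Gamma(a,b)=\int_0^\infty J_n(a(t,\cdot))\,\sharp\,J_m(b(t,\cdot))^*\,dt.
\]
By the Cauchy--Schwarz inequality, $\Gamma$ is a bounded bilinear map from $H^{\otimes n}\times H^{\otimes m}$ to $L^1(\A\,\bar\otimes\,\A^{\mathrm{op}})$.

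\begin{corollary}
In the Wigner case, with $f$ and $g$ symmetric, freeness of $F$ and $G$ is equivalent to $\langle\nabla F,\nabla G\rangle=0$.
\end{corollary}

\begin{proof}
For $e,e'\in H$ we have $\Gamma(e\otimes u,e'\otimes v)=\langle e,e'\rangle\,J_n(u)\,\sharp\,J_m(v)^*$. Hence (d) and \eqref{eq:support} imply $\Gamma(f,g)=0$. For the converse, we claim that for all $h\in H^{\otimes(n+m-2)}$,
\[
(\varphi\otimes\varphi)\Big(\Gamma(a,b)\,\sharp\,\big(I_{n+m-2}(h)^*\otimes1\big)\Big)
=\Big\langle\int_0^\infty a(t,\cdot)\otimes b(t,\cdot)^*\,dt,\ h\Big\rangle.
\]
For pure tensors this follows from \eqref{eq:iso} and \eqref{eq:prod}, because only the product of the last terms of $J_n$ and $J_m$ reaches the order $n+m-2$ in the first factor. The general case follows by bilinearity and continuity. For $(a,b)=(f,g)$ the right-hand side is $\langle f\cont{1}g,h\rangle$, so $\Gamma(f,g)=0$ implies (c).
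\end{proof}

\section{Auxiliary results}

We close with the two lemmas invoked above for Poisson kernels that are not regular. The first is a standard property of free variables.

\begin{lemma}\label{lem:closure}
\begin{enumerate}[(i)]
\item Let $\B_1,\dots,\B_d$ be free unital $*$-subalgebras of $\A$, and let $X_i$ be a self-adjoint element of the $L^2$-closure of $\B_i$. Then $X_1,\dots,X_d$ are free.
\item If $X,Y\in L^2(\A,\varphi)$ are self-adjoint and free, then $XY\in L^2(\A,\varphi)$ and $\norm{XY}_2=\norm{X}_2\norm{Y}_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The von Neumann algebras generated by the $\B_i$ are free by (F1), and they contain the $W^*(X_i)$ by (F2).

(ii) For $U\in W^*(X)$ and $V\in W^*(Y)$, freeness gives
\[
\norm{UV}_2^2=\varphi(U^*U\,VV^*)=\norm{U}_2^2\norm{V}_2^2.
\]
The truncations $X_k=X\one_{[-k,k]}(X)$ and $Y_k=Y\one_{[-k,k]}(Y)$ converge to $X$ and $Y$ in $L^2$. Writing $X_kY_k-X_lY_l=(X_k-X_l)Y_k+X_l(Y_k-Y_l)$, we see that $(X_kY_k)$ is a Cauchy sequence in $L^2$. Its limit is $XY$, since it converges to $XY$ in $L^1$ by H\"older's inequality. It remains to let $k\to\infty$ in $\norm{X_kY_k}_2=\norm{X_k}_2\norm{Y_k}_2$.
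\end{proof}

\begin{lemma}\label{lem:star}
Let $\M=\hat N$, $f\in H^{\otimes n}$ and $g\in H^{\otimes m}$, and set $F=I_n(f)$, $G=I_m(g)$. If $FG\in L^2(\A,\varphi)$ and $\norm{FG}_2=\norm{f}\,\norm{g}$, then $f\star_1^0g=0$ a.e.
\end{lemma}

\begin{proof}
For regular kernels $h$ and $h'$ of orders $n+m$ and $n+m-1$, we have
\begin{equation}\label{eq:weak}
\varphi\big(FG\,I_{n+m}(h)^*\big)=\langle f\otimes g,h\rangle,\qquad
\varphi\big(FG\,I_{n+m-1}(h')^*\big)=\int(f\star_1^0g)\,h'.
\end{equation}
Indeed, \eqref{eq:iso} and \eqref{eq:prod} give these identities for all regular $f$ and $g$. They extend to all square-integrable $f$ and $g$ because each side is a bounded bilinear form in $(f,g)$. For the left-hand sides, use $|\varphi(FGZ)|\leq\norm{f}\,\norm{g}\,\norm{Z}_\infty$ for $Z\in\A$. For the last integral, use the Cauchy--Schwarz bound
\[
\int_{[0,R]^{n+m-1}}|f\star_1^0g|\leq R^{(n+m-2)/2}\norm{f}\,\norm{g},\qquad R>0.
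\]
Since $FG\in L^2(\A,\varphi)$, the first identity in \eqref{eq:weak} extends by density to $h=f\otimes g$. Therefore
\[
\norm{FG-I_{n+m}(f\otimes g)}_2^2=\norm{FG}_2^2-\norm{f}^2\norm{g}^2=0.
\]
By \eqref{eq:iso}, the second identity now reads $\int(f\star_1^0g)\,h'=0$. Take for $h'$ the sign of $f\star_1^0g$ on $[0,R]^{n+m-1}$, extended by zero, and let $R\to\infty$.
\end{proof}

\end{document}
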